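# A short proof of the Gaussian representation of Fisher–Bingham normalizing constants on products of Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kume, Preston & Wood (2013) expressed the normalizing constant of a Fisher–Bingham distribution on a product of Stiefel manifolds through the joint density of a set of Gaussian quadratic forms. We prove their identity in full, under their assumption that the quadratic part of the exponent is negative definite, which costs no generality. The proof removes one column at a time and uses only Fubini's theorem, linear substitutions and polar coordinates for a single vector. It needs no matrix square root, matrix Jacobian or Wishart density, and it also shows that the density is continuous where it is evaluated. As a complement, the associated saddlepoint approximations are shown to have limiting relative error zero at high concentration, provided the underlying nonsingular Gaussian distribution can be centred on the manifold.

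*Some key words:* Directional data; Fisher matrix distribution; Gram matrix; Kent distribution; Saddlepoint approximation.

## 1. INTRODUCTION

For $d\geqslant q$, let $\mathcal V_{d,q}=\{X\in\mathbb R^{d\times q}:X^{\mathrm T}X=I_q\}$, and put $\mathcal V=\mathcal V_{d_1,q_1}\times\cdots\times\mathcal V_{d_p,q_p}$. Identify $(X_1,\ldots,X_p)$ with the vector $x\in\mathbb R^r$, $r=\sum d_iq_i$, formed by stacking all the columns. A Fisher–Bingham distribution on $\mathcal V$ has density

$$
\mathcal C(a,B)^{-1}\exp(a^{\mathrm T}x+x^{\mathrm T}Bx),\tag{1}
$$

where $a\in\mathbb R^r$ and $B$ is a symmetric $r\times r$ matrix. For a single sphere, Kume & Wood (2005) wrote $\mathcal C(a,B)$ as an explicit multiple of the density at 1 of the squared length of a Gaussian vector. Proposition 1 of Kume et al. (2013), on which their saddlepoint approximations rest, extends this identity to every $\mathcal V$. The aim of this note is to give a simpler proof of that proposition.

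The argument described in §2 of Kume et al. (2013) factorizes $X=YU^{1/2}$, with $U=X^{\mathrm T}X$, and calculates the Jacobian of $X\mapsto(U,Y)$. The details are in their supplement, which we have not consulted. This Jacobian is classical; see James (1954), Muirhead (1982, Ch. 2) and, for later derivations, Moghadasi (2012) and Forrester (2017). Its usual derivation composes the Jacobian of the triangular decomposition $X=YR$ with that of $R\mapsto R^{\mathrm T}R$. Two other standard routes move the work elsewhere. Averaging over the orthogonal group, as in James (1955), requires the central Wishart density with its constant. The coarea formula (Federer, 1959) must be supplemented by a Gram determinant and a comparison of two normalizations of volume.

None of these results is used here. We show that deleting a column, in a suitable sense, preserves the integral over $\mathcal V$ and doubles the density of the Gram matrices at the identity. When no columns remain, the two quantities coincide.

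The substitution that deletes a column is not new: it is one step of Householder's (1958) triangularization. The closest earlier arguments are the stepwise derivations of the Wishart distribution by Bartlett (1933), Hsu (1939), Wijsman (1957) and Ghosh & Sinha (2002). The saving comes from running the induction on an arbitrary continuous integrand and integrating out the direction of each column immediately. The full factorization and its Jacobian then never have to be assembled, and products of manifolds need no separate argument.

The representation is stated in §2 and proved in §A·1 of the Appendix. Sections 3 and 4, which that proof does not use, treat the high-concentration limits of Kume et al. (2013) by a single argument.

## 2. REPRESENTATION OF THE NORMALIZING CONSTANT

The idea can be described informally. Fix the first column of $X$, and resolve the other columns along it and orthogonally to it. The components along it determine the off-diagonal entries in the first row of $X^{\mathrm T}X$. They merely translate the rest of $X^{\mathrm T}X$, and a translation preserves volume. What remains is the same problem with one row and one column fewer. At $X^{\mathrm T}X=I_q$ the translation vanishes and every scale factor is one, except for the factor $1/2$ that comes from using squared length as a coordinate.

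We first specify the measure in (1). Let $\mathrm dy$ be surface measure on the unit sphere $\mathcal S_{d-1}$, with counting measure on $\mathcal S_0$. For $y\in\mathcal S_{d-1}$, let $H_y$ be the reflection exchanging $y$ and the first coordinate vector $e_1$, with $H_{e_1}=I_d$. Thus $H_y$ is orthogonal and has first column $y$. Regard $\mathcal V_{d,0}$ as a point of unit mass, and set

$$
\int_{\mathcal V_{d,q}}F=\int_{\mathcal S_{d-1}}\int_{\mathcal V_{d-1,q-1}}F\left\{H_y\begin{pmatrix}1&0\\0&Z\end{pmatrix}\right\}\mathrm dZ\,\mathrm dy.\tag{2}
$$

This is the usual description of a uniform frame by successive columns; compare Stewart (1980). For orthogonal $Q$ we have $QH_y=H_{Qy}\operatorname{diag}(1,Q')$ with $Q'$ orthogonal, so by induction (2) is invariant under $X\mapsto QX$. Its total mass is the product of the areas of $\mathcal S_{d-1},\ldots,\mathcal S_{d-q}$. An invariant measure on $\mathcal V_{d,q}$ is determined by its mass, so (2) is the standard measure of Muirhead (1982, Ch. 2), which Kume et al. (2013) call Lebesgue measure. We give $\mathcal V$ the product measure.

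Write $n=\sum q_i$ for the total number of columns and $m=\sum q_i(q_i+1)/2$. Let $u(x)\in\mathbb R^m$ list the vectors $\operatorname{vech}(X_i^{\mathrm T}X_i)$, where vech stacks the entries on and below the diagonal. Let $s$ list the vectors $\operatorname{vech}(I_{q_i})$, so that $\mathcal V=\{x:u(x)=s\}$. Finally, let $\mathcal P\subset\mathbb R^m$ be the open set corresponding to $p$-tuples of positive-definite matrices.

**PROPOSITION 1** (Kume et al., 2013). *Let $d_i\geqslant q_i\geqslant1$ for $i=1,\ldots,p$, and suppose that $B$ is negative definite. Put $V=(-2B)^{-1}$ and $\mu=Va$, and let $x\sim\mathcal N_r(\mu,V)$. Then $u(x)$ has a density $g$ that is continuous on $\mathcal P$, and*

$$
\mathcal C(a,B)=2^n(2\pi)^{r/2}|V|^{1/2}\exp\left(\tfrac12\mu^{\mathrm T}V^{-1}\mu\right)g(s).\tag{3}
$$

Continuity determines the value $g(s)$ uniquely. Since $x^{\mathrm T}x=n$ on $\mathcal V$, we have $\mathcal C(a,B)=e^{n\lambda}\mathcal C(a,B-\lambda I_r)$, so any symmetric $B$ can be reduced to the negative-definite case. Taking every $q_i=1$ gives products of spheres, and taking $p=1$ gives a single Stiefel manifold.

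## 3. SADDLEPOINT APPROXIMATIONS

Let $K$ be the cumulant generating function of $u(x)$, and let $\hat\theta$ solve $K'(\hat\theta)=s$. The approximations to $g(s)$ considered by Kume et al. (2013) are

$$
\hat g_1=(2\pi)^{-m/2}|K''(\hat\theta)|^{-1/2}\exp\{K(\hat\theta)-\hat\theta^{\mathrm T}s\},\qquad \hat g_2=\hat g_1(1+T),\qquad \hat g_3=\hat g_1e^T,
$$

where

$$
T=\tfrac18K_{\alpha\beta\gamma\delta}K^{\alpha\beta}K^{\gamma\delta}-K_{\alpha\beta\gamma}K_{\delta\rho\sigma}\left(\tfrac18K^{\alpha\beta}K^{\gamma\delta}K^{\rho\sigma}+\tfrac1{12}K^{\alpha\delta}K^{\beta\rho}K^{\gamma\sigma}\right).
$$

Here subscripts denote derivatives at $\hat\theta$, the $K^{\alpha\beta}$ are the entries of $K''(\hat\theta)^{-1}$, and repeated indices are summed. Putting $\hat g_k$ in place of $g(s)$ in (3) defines $\hat{\mathcal C}_k(a,B)$, so that $\hat{\mathcal C}_k/\mathcal C=\hat g_k/g(s)$.

This ratio is unchanged if $u(x)$ and $s$ are shifted and rescaled together. It is also unchanged if $B$ is replaced by another negative-definite matrix $B-\Lambda$, where

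$$
\Lambda=\operatorname{diag}(\Lambda_1\otimes I_{d_1},\ldots,\Lambda_p\otimes I_{d_p})\tag{4}
$$

and each $\Lambda_i$ is a symmetric $q_i\times q_i$ matrix. Indeed, $x^{\mathrm T}\Lambda x$ is linear in $u(x)$. The replacement therefore turns $K(\theta)$ into $K(\theta+\eta)-K(\eta)$ for some $\eta$, and multiplies both $g(s)$ and $\hat g_k$ by $\exp\{\eta^{\mathrm T}s-K(\eta)\}$. For a general symmetric $B$, the ratio is defined using any $\Lambda$ that makes $B-\Lambda$ negative definite.

## 4. THEORETICAL RESULTS

The next result is proved in §A·2. Its hypothesis says that the Gaussian distribution in Proposition 1 can be given a mean that lies on $\mathcal V$.

**PROPOSITION 2.** *Suppose that there are a matrix $\Lambda$ of the form (4) and a point $\mu\in\mathcal V$ such that $\Lambda-B$ is positive definite and $2(\Lambda-B)\mu=a$. Then, for $k=1,2,3$,*

$$
\lim_{\psi\to\infty}\hat{\mathcal C}_k(\psi a,\psi B)/\mathcal C(\psi a,\psi B)=1.
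$$

*Case* 1. The Fisher matrix distribution has $p=1$, $B=0$ and $a=\operatorname{vec}(A)$. If $A$ has rank $q$, the hypothesis holds with $2\Lambda_1=(A^{\mathrm T}A)^{1/2}$ and $\mu=\operatorname{vec}\{A(A^{\mathrm T}A)^{-1/2}\}$. This gives Proposition 4 of Kume et al. (2013) under the full-rank assumption made in their §3·4. That assumption cannot simply be omitted: for $A=0$, $d=2$, $q=1$ and $k=1$, the ratio equals $e/(2\pi)^{1/2}$ for every $\psi$.

*Case* 2. The multicomponent Kent distribution has $q_i=1$ and $d_i=d\geqslant2$. The blocks of $a$ are $\kappa_i\mu_i$, where the $\mu_i$ are unit vectors, and $B=MB_0M^{\mathrm T}$. Here $M=\operatorname{diag}(M_1,\ldots,M_p)$, the columns of $M_i$ form an orthonormal basis of $\mu_i^\perp$, and $B_0$ is symmetric with traceless diagonal blocks. Suppose that

$$
\Sigma=\operatorname{diag}(\kappa_1I_{d-1},\ldots,\kappa_pI_{d-1})-2B_0
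$$

is positive definite. Taking traces of the diagonal blocks gives $\kappa_i>0$. With $\Lambda_i=\kappa_i/2$, the matrix

$$
2(\Lambda-B)=\operatorname{diag}(\kappa_1\mu_1\mu_1^{\mathrm T},\ldots,\kappa_p\mu_p\mu_p^{\mathrm T})+M\Sigma M^{\mathrm T}
$$

is positive definite and maps $\mu=(\mu_1^{\mathrm T},\ldots,\mu_p^{\mathrm T})^{\mathrm T}$ to $a$. This gives Proposition 5 of Kume et al. (2013). We read the undefined entries $\alpha_{ij,i'j'}$ in their (25) as $-2a_{ij,i'j'}$, which makes $\Sigma$ the negative Hessian of the log density at $\mu$, as their discussion requires.

## APPENDIX

### A·1. *Proof of Proposition 1*

We allow $d_i\geqslant q_i\geqslant0$, and regard a space of empty matrices as a point of unit mass.

**LEMMA 1.** *Let $f\geqslant0$ be continuous on $\mathbb R^r$. The image of the measure $f(x)\,\mathrm dx$ under $u$ has a density $g$ that is continuous on $\mathcal P$, vanishes elsewhere, and satisfies*

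$$
g(s)=2^{-n}\int_{\mathcal V}f.
$$

*If $f$ is jointly continuous in $x$ and a parameter ranging over an open subset of a Euclidean space, then $g$ is jointly continuous in that parameter and its argument in $\mathcal P$.*

*Proof.* We use induction on $n$. If $n=0$, all the spaces are points and $g=f$.

Otherwise we may assume that $q_1>0$, and write $X,d,q$ for $X_1,d_1,q_1$. The matrices $X_2,\ldots,X_p$, their Gram matrices and the parameter are unaffected by the substitutions below, and are omitted from the notation.

Write the first column of $X$ as $t^{1/2}y$, with $t>0$ and $y\in\mathcal S_{d-1}$, and express the other columns in the orthonormal basis $H_y$:

$$
X=X(t,b,y,Z)=H_y\begin{pmatrix}t^{1/2}&t^{-1/2}b^{\mathrm T}\\0&Z\end{pmatrix},\qquad
X^{\mathrm T}X=\begin{pmatrix}t&b^{\mathrm T}\\b&Z^{\mathrm T}Z+bb^{\mathrm T}/t\end{pmatrix},
$$

where $b\in\mathbb R^{q-1}$ and $Z\in\mathbb R^{(d-1)\times(q-1)}$. In polar coordinates the first column has volume element $\tfrac12t^{d/2-1}\mathrm dt\,\mathrm dy$. With that column fixed, the others have volume element $t^{-(q-1)/2}\mathrm db\,\mathrm dZ$, because $H_y$ is orthogonal. Accordingly, define

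$$
f_{t,b}(Z)=t^{(d-q-1)/2}\int_{\mathcal S_{d-1}}f\{X(t,b,y,Z)\}\,\mathrm dy.
$$

By dominated convergence, this is jointly continuous in all its arguments. Since $(Z,X_2,\ldots,X_p)$ has $n-1$ columns, the induction hypothesis applies to $f_{t,b}$, with $(t,b)$ adjoined to the parameter. Call the resulting density $g_{t,b}$.

Identify a symmetric matrix with its blocks $(t,b,W)$. For every Borel function $h\geqslant0$, Fubini's theorem gives

$$
\begin{aligned}
\int h(X^{\mathrm T}X)f(X)\,\mathrm dX
&=\frac12\iiint h(t,b,Z^{\mathrm T}Z+bb^{\mathrm T}/t)\,f_{t,b}(Z)\,\mathrm dZ\,\mathrm db\,\mathrm dt\\
&=\frac12\iiint h(t,b,W)\,g_{t,b}(W-bb^{\mathrm T}/t)\,\mathrm dW\,\mathrm db\,\mathrm dt,
\end{aligned}
$$

where $t$ ranges over $(0,\infty)$. The second line uses the definition of $g_{t,b}$ and a translation of $W$. We may therefore take

$$
g(t,b,W)=\tfrac12\,g_{t,b}(W-bb^{\mathrm T}/t)\quad(t>0),
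$$

and $g=0$ for $t\leqslant0$. The matrix $(t,b,W)$ is positive definite exactly when $t>0$ and $W-bb^{\mathrm T}/t$ is positive definite, so $g$ has the stated support and continuity.

At the identity, $t=1$, $b=0$ and $W=I_{q-1}$. The induction hypothesis and (2) now give

$$
g(I_q)=\tfrac12\,g_{1,0}(I_{q-1})=2^{-n}\int_{\mathcal V_{d-1,q-1}}f_{1,0}=2^{-n}\int_{\mathcal V_{d,q}}f.\qquad\square
$$

*Proof of Proposition* 1. Let $f$ be the $\mathcal N_r(\mu,V)$ density. Since $V^{-1}=-2B$ and $V^{-1}\mu=a$,

$$
\exp(a^{\mathrm T}x+x^{\mathrm T}Bx)=(2\pi)^{r/2}|V|^{1/2}\exp\left(\tfrac12\mu^{\mathrm T}V^{-1}\mu\right)f(x).
$$

Integrate over $\mathcal V$ and apply Lemma 1. $\square$

### A·2. *Proof of Proposition 2*

By §3 we may replace $B$ by $B-\Lambda$. Put $V=\{2(\Lambda-B)\}^{-1}$ and $\epsilon=\psi^{-1/2}$. The Gaussian vector associated with $(\psi a,\psi B)$ is then $x=\mu+\epsilon z$, where $z\sim\mathcal N_r(0,V)$. As $u$ is a homogeneous quadratic map and $u(\mu)=s$,

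$$
w_\epsilon=\{u(x)-s\}/\epsilon=Dz+\epsilon u(z),
$$

where $D$ is the derivative of $u$ at $\mu$.

If $\mu$ corresponds to $(Y_1,\ldots,Y_p)$ and the $S_i$ are symmetric, then $D$ maps $(Y_iS_i/2)_i$ to $(\operatorname{vech}S_i)_i$. Hence $D$ has rank $m$ and $\Omega=DVD^{\mathrm T}$ is positive definite. Let $c=(2\pi)^{-m/2}|\Omega|^{-1/2}$ be the density of $Dz$ at zero. The density of $w_\epsilon$ at zero is $\epsilon^mg(s)$, and its saddlepoint approximations are $\epsilon^m\hat g_k$. We show that all of these tend to $c$.

The cumulant generating function $K_\epsilon(\theta)$ of $w_\epsilon$ is smooth in $(\epsilon,\theta)$ near $(0,0)$, and $K_0(\theta)=\theta^{\mathrm T}\Omega\theta/2$. By the implicit function theorem, the equation $K_\epsilon'(\theta)=0$ has a solution that tends to zero with $\epsilon$. It is the only solution, by strict convexity. At this solution $K_\epsilon\to0$, $K_\epsilon''\to\Omega$, and the third and fourth derivatives tend to zero. Thus $T\to0$ and $\epsilon^m\hat g_k\to c$.

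For the exact density we use Laplace's method. Choose an $(r-m)\times r$ matrix $N$ such that $L=(D^{\mathrm T},N^{\mathrm T})^{\mathrm T}$ is invertible. On a neighbourhood of $\mu$, the map $x\mapsto\{u(x)-s,N(x-\mu)\}$ has a smooth inverse $\xi$, with $\xi(0,0)=\mu$ and $\xi'(0,0)=L^{-1}$. Take a continuous function $\chi$ with values in $[0,1]$, compactly supported in that neighbourhood and equal to one near $\mu$. Let $\phi$ be the density of $z$, and split the density $f(x)=\epsilon^{-r}\phi\{(x-\mu)/\epsilon\}$ as $\chi f+(1-\chi)f$.

By Lemma 1, the second part contributes $2^{-n}\int_{\mathcal V}(1-\chi)f$ to $g(s)$, which is exponentially small as $\epsilon\to0$. For the first part, changing variables by $\xi$ and integrating out the last $r-m$ coordinates gives a continuous density, which must agree at $s$ with that of Lemma 1. After those coordinates are rescaled by $\epsilon$, its contribution to $\epsilon^mg(s)$ is

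$$
\int\chi\{\xi(0,\epsilon v)\}\,\phi\left\{\frac{\xi(0,\epsilon v)-\mu}{\epsilon}\right\}|\det\xi'(0,\epsilon v)|\,\mathrm dv,
$$

the integrand being zero where $\xi$ is undefined.

Since $v=N\{\xi(0,\epsilon v)-\mu\}/\epsilon$, the integrand is bounded by $c_1\exp(-c_2\|v\|^2)$, with positive constants independent of $\epsilon$. By dominated convergence, the integral tends to

$$
\int\phi\{L^{-1}(0,v)\}\,|\det L|^{-1}\,\mathrm dv.
$$

This is the marginal density at zero of the first $m$ coordinates of $Lz$, that is, of $Dz$. It therefore equals $c$. $\square$
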